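# A random matrix analysis of the heat kernel on large dimensional concentric spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** In large dimension, graph-based semi-supervised learning with a Gaussian (heat) kernel of fixed bandwidth cannot tell apart two centered Gaussian classes of slightly different variances, although other methods built on the same kernel can. This article determines how many samples remove this failure. For the classes $\mathcal N(0,(1\pm\theta\sqrt{2/p})I_p)$ and $n\sim\kappa p^2/2$ samples, we consider the best sign of a linear combination of heat kernels centered at the data, with bandwidth and coefficients chosen by an oracle. For $\kappa\le1$, its accuracy converges to $\Phi\big(\theta\sqrt{(1+\theta^2)\kappa/(1+\theta^2\kappa)}\big)$. It is thus at chance level for $n=o(p^2)$ and first reaches the Bayes level at $n\sim p^2/2$. If a constant offset is allowed, any $n\to\infty$ suffices. The obstruction is a quadric passing through the data. We also compute the accuracy of the semi-supervised algorithm itself with order $p^2$ labels, and deduce its optimal bandwidth and normalization.

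## 1. Introduction

Separating two concentric spheres is a standard illustration of the power of the heat kernel $f(t)=\exp(-t/2\sigma^2)$. Mai and Couillet (2018) found that this illustration does not carry over to large dimension. They studied the semi-supervised method of Zhu et al. (2003) and its degree-normalized variants, for $n$ data in $\mathbb R^p$, with $n$ proportional to $p$ and a fixed kernel $f$. A difference of order $\sqrt p$ between the traces of the class covariances then enters the scores with the factor $f''f-f'^2$, evaluated at the typical normalized squared distance. Kernels for which this factor is positive beat chance on the task. For the heat kernel the factor vanishes, and their simulations stay near chance at all bandwidths tried. They describe this as a paradox, since spectral clustering (Couillet and Benaych-Georges, 2016) and least squares support vector machines (Liao and Couillet, 2019) do detect the difference with the same kernel.

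The vanishing of one Taylor coefficient does not say how deep the failure is. It might be cured by a bandwidth shrinking with $p$, by a few more samples, or by a better algorithm. We therefore ask: *how many samples does the heat kernel need to solve this task, when it is used in the best possible way?*

Existing results do not answer this question. Mai and Couillet (2021) modify the algorithm, but remain in the proportional regime with a fixed kernel. Hall et al. (2005) explain the failure of the nearest neighbor rule under unequal variances, for fixed $n$. The closest lower bounds are the polynomial approximation barriers for kernel regression. That of Ghorbani et al. (2021) concerns the squared loss for data on a single sphere, where the norm carries no information. That of Donhauser et al. (2021) covers Gaussian data, for ridge and ridgeless regression at particular bandwidth scales, but the polynomials it allows include $\|x\|^2$ already for $n$ of order $p$. Neither distinguishes the heat kernel from the kernels that succeed.

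We work directly with the classification accuracy, uniformly over all bandwidths and all coefficients. Our findings are the following.

- The best achievable accuracy has an *explicit limit* in the regime $n\asymp p^2$. It equals $1/2$ when $n/p^2\to0$, and it reaches the Bayes accuracy exactly at $n\sim p^2/2$.
- For variances $1\pm\epsilon$ further apart, the required sample size is of order $\epsilon^{-4}$. In the proportional regime, the failure therefore extends to all trace differences $o(p^{3/4})$, most of which make the task trivial.
- The cause is the *absence of an offset*. One additional constant in the decision function makes any diverging number of samples sufficient.
- With order $p^2$ labels, the semi-supervised algorithm does beat chance at bandwidths $\sigma^2\asymp p^{-1/2}$. On this scale the optimal choice is $\sigma^2\approx0.79/\sqrt p$, whatever the separation of the classes.

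The first three findings concern the classification of a new point. The last concerns the unlabelled vertices of the graph.

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}AB$ for symmetric matrices. The standard normal distribution function is $\Phi$, and $\mathbb P_C$ is the law $\mathcal N(0,C)$. Limits are taken as $p\to\infty$, and $O_P,o_P$ refer to boundedness and convergence in probability.

## 2. The classification framework

Let $x_1,\dots,x_n\in\mathbb R^p$ have classes $y_j\in\{+1,-1\}$. The first $n_{[l]}$ are labelled, and $n_{[l]k}$ of these belong to class $k$. Set
$$W_{ij}=\exp\Big(-\frac{\|x_i-x_j\|^2}{2p\sigma^2}\Big)\quad(i\ne j),\qquad W_{ii}=0,\qquad d_i=\sum_jW_{ij}.$$
Mai and Couillet (2018) keep the diagonal of $W$. We remove it because it would dominate the degrees at small bandwidths. This choice matters only in Theorem 5.

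Given $\alpha\in\mathbb R$, their algorithm minimizes $\sum_{k,i,j}W_{ij}(d_i^\alpha F_{ik}-d_j^\alpha F_{jk})^2$, with $F_{jk}=1_{\{y_j=k\}}$ on labelled data. Equivalently,
$$d_i^{1+\alpha}F_{ik}=\sum_jW_{ij}d_j^\alpha F_{jk},\qquad i>n_{[l]}.\tag{1}$$
The point $x_i$ is assigned to the class with the larger normalized score $\hat F_{ik}=nF_{ik}/n_{[l]k}$.

A new point $x$ is classified by applying (1) to it, with all other scores and degrees frozen (Delalleau et al., 2005). The decision is then the sign of
$$g_{\sigma,a}(x)=\sum_{j=1}^na_j\exp\Big(-\frac{\|x-x_j\|^2}{2p\sigma^2}\Big),\tag{2}$$
with $a_j=d_j^\alpha(\hat F_{j+}-\hat F_{j-})$. Changing $\alpha$ or the normalization of the scores only changes $a$. Parzen windows, kernel ridge regression, and support vector machines without offset (Steinwart et al., 2011) also have the form (2).

To treat all these methods at once, define for a new sample $(x,y)$, conditionally on the data,
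$$\mathcal A(g)=\tfrac12\mathbb P(g(x)>0\mid y=1)+\tfrac12\mathbb P(g(x)\le0\mid y=-1),\qquad \mathcal A^\star=\sup_{\sigma>0,\ a\in\mathbb R^n}\mathcal A(g_{\sigma,a}).$$
The supremum may use all the labels and the true distribution.

Positive factors do not affect signs. With $z_j=x_j/\sqrt p$ and $b=1/(\sigma^2\sqrt p)$, the classifiers (2) are therefore exactly the signs of the functions
$$g(x)=\sum_{j=1}^na_je^{b\,z_j^{\mathsf T}x},\qquad b>0,\quad a\in\mathbb R^n.\tag{3}$$

## 3. Model and Theoretical Results

### 3.1 Model and Assumptions

**Assumption 1 (Concentric spheres).** The pairs $(x_j,y_j)$ are independent, $y_j$ is uniform on $\{\pm1\}$, and $x_j\sim\mathcal N(0,(1+y_j\epsilon)I_p)$ given $y_j$. As $p\to\infty$:

1. $n\to\infty$;
2. $\theta\equiv\epsilon\sqrt{p/2}$ is positive and bounded away from zero;
3. $\epsilon\le p^{-c}$ for some constant $c>0$.

The Bayes rule thresholds $\|x\|$ and has accuracy $\Phi(\theta)+o(1)$. Bounded $\theta$ is the scale of Mai and Couillet (2018). When $\theta\to\infty$, the classes are asymptotically separable.

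### 3.2 Main Theoretical Results

Suppose that the centers lie on a quadric, say $z_j^{\mathsf T}Mz_j=m_0$ for all $j$. Every function (3) then satisfies
$$\operatorname{tr}(M\nabla^2g)=b^2m_0\,g.\tag{4}$$
This correspondence between exponential sums and polynomials vanishing on the centers is classical in interpolation theory (de Boor and Ron, 1990). Our first result draws a statistical consequence from it: the sign of $g$ cannot detect a change of covariance in the direction $M$.

**Proposition 1.** *Fix $c>0$ and let $n\le p^2$. Suppose that vectors $z_1,\dots,z_n$ and covariance matrices $C_0,C_1$ satisfy*
$$\max_{i,j}|z_i^{\mathsf T}z_j-1_{\{i=j\}}|\le p^{-c},\qquad\|C_0-I_p\|,\ \|C_1-I_p\|\le p^{-c},$$
*and that $z_j^{\mathsf T}(C_1-C_0)z_j$ does not depend on $j$. Then, for $g$ as in (3),*
$$\sup_{b>0,\ a\in\mathbb R^n}\big|\mathbb P_{C_1}(g>0)-\mathbb P_{C_0}(g>0)\big|\to0,$$
*at a rate depending only on $c$.*

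The two Gaussian laws in Proposition 1 may be asymptotically singular. To apply the result, we need a quadric through the data that is as close as possible to a sphere.

**Proposition 2.** *Let Assumption 1 hold with $2n/p^2\to\kappa\in[0,1)$, and let $m=(p-2)(1-\epsilon^2)$. For large $p$, there is almost surely a symmetric traceless matrix $T$ such that $x_j^{\mathsf T}(I_p+T)x_j=m$ for all $j$, with*
$$\|T\|_F^2=\frac{n(\epsilon^2+2/p)}{1-\kappa}(1+o_P(1)),\qquad\|T\|^4=O_P\Big(\epsilon^4\Big(n\log p+\frac{n^2}p\Big)\Big).$$

The construction is a traceless version of the identity perturbation used in ellipsoid fitting (Potechin et al., 2023; Kane and Diakonikolas, 2023; Bandeira et al., 2023). We do not need $I_p+T$ to be positive, which lets us cover the whole range $\kappa<1$.

Together, the propositions show that the heat kernel can only use the component of the covariance gap $\epsilon I_p$ orthogonal to $I_p+T$. Our main theorem states that it can use all of this component.

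**Theorem 3.** *Let Assumption 1 hold. Suppose that $\theta$ has a finite limit, still denoted $\theta$, and that $2n/p^2\to\kappa\in[0,\infty]$. Then, in probability,*
$$\mathcal A^\star\to\begin{cases}\Phi\left(\theta\sqrt{\dfrac{(1+\theta^2)\kappa}{1+\theta^2\kappa}}\right),&\kappa\le1,\\[3mm]\Phi(\theta),&\kappa\ge1.\end{cases}$$

For wider gaps, the order of the required sample size depends on $\epsilon$ alone.

**Theorem 4.** *Let Assumption 1 hold. Then, in probability:*

*(i) if $n\epsilon^4\to0$, then $\mathcal A^\star\to1/2$;*

*(ii) if $n\epsilon^4\to\infty$, then $\mathcal A^\star-\Phi(\theta)\to0$.*

These results describe an oracle. We finally return to the algorithm (1) and to the classification of its own unlabelled data.

**Theorem 5.** *Let Assumption 1 hold with $\theta$ fixed. Suppose that $2n_{[l]}/p^2\to\kappa_{[l]}\in(0,\infty)$ and $n_{[l]}/n\to c_{[l]}\in(0,1)$. Take $\sigma^2=1/(b\sqrt p)$ and $\alpha=-1+\nu/p$, with $b>0$ and $\nu\in\mathbb R$ fixed. Then, for $i>n_{[l]}$,*
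$$\mathbb P(x_i\text{ is correctly classified}\mid y_i=\pm1)\to\Phi\left(\Big(\theta\mp\frac{\nu-\nu_b}{\sqrt2\,b\,c_{[l]}}\Big)\sqrt{\frac{\lambda_b}{1+\lambda_b}}\right),$$
*where*
$$\lambda_b=\frac{\kappa_{[l]}\theta^2b^4}{2(e^{b^2}-1)},\qquad\nu_b=c_{[l]}\Big(b^2+\sqrt2\,b\,\theta\tanh\frac{b\theta}{\sqrt2}\Big).$$

At this bandwidth the rescaled entries of $W$ are asymptotically lognormal, so the usual expansion of $W$ around a constant matrix is not available entrywise. The proofs of all five results are in the appendix.

## 4. Consequences

### 4.1 The proportional regime

For $n\asymp p$, Theorem 4 places the transition at $\epsilon\asymp p^{-1/4}$, that is, at a trace difference of order $p^{3/4}$. For example, when $\epsilon=p^{-1/3}$, comparing $\|x\|^2$ with $p$ is asymptotically error-free, while every classifier (2) is at chance level.

The concentric spheres experiment of Mai and Couillet (2018) has $p=784$, $n=1024$ and variance ratio $1+3/\sqrt p$. This corresponds to $\theta\approx1.01$ and $\kappa\approx0.0033$. The formula of Theorem 3 gives a ceiling of about $0.53$, against a Bayes accuracy of $0.84$, which would require about $307{,}000$ samples. The accuracies they report on unlabelled data are below $0.52$ for the heat kernel and reach $0.84$ for a polynomial kernel.

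### 4.2 The role of the offset

**Proposition 6.** *Under Assumption 1, however slowly $n$ diverges,*
$$\sup_{\sigma,\,a,\,a_0}\mathcal A(g_{\sigma,a}+a_0)-\Phi(\theta)\to0\quad\text{in probability}.$$

*Proof.* Let $\bar x$ be the sample mean. As $\beta\downarrow0$,
$$\frac2\beta\Big(1-\frac1n\sum_je^{-\beta\|x-x_j\|^2/2}\Big)\to\|x\|^2-2\bar x^{\mathsf T}x+\frac1n\sum_j\|x_j\|^2.$$
By dominated convergence, the supremum is at least the accuracy of the rule $\|x\|^2-2\bar x^{\mathsf T}x>p$. Since $\bar x^{\mathsf T}x=O_P(\sqrt{p/n})=o_P(\sqrt p)$, this accuracy is $\Phi(\theta)+o_P(1)$. ∎

This accounts for the paradox recalled in the introduction. Least squares support vector machines have an offset, so Theorem 3 does not constrain them. The degrees, which can be read from the leading eigenvector of $D^{-1/2}WD^{-1/2}$ with $D=\operatorname{diag}(d_i)$, are sums of the kind thresholded in the proof above.

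Label propagation has no such freedom, because its score is a weighted average. Comparing this average with a threshold $t$ only replaces $a_j$ by $a_j-t$ in (2).

## 5. Parameter Optimization

In Theorem 5, the average of the two class accuracies is largest at $\nu=\nu_b$. It then remains to maximize $s^2/(e^s-1)$ over $s=b^2$.

**Corollary 7.** *In the setting of Theorem 5, the limiting average accuracy is maximized by $b=b_0$ and $\nu=\nu_{b_0}$, where $b_0^2\approx1.594$ is the positive root of $s=2(1-e^{-s})$. This choice gives $\sigma^2\approx0.792/\sqrt p$ and $\lambda_{b_0}\approx0.324\,\kappa_{[l]}\theta^2$.*

The optimal bandwidth requires no knowledge of $\theta$ or of the sample sizes. The exponent $\alpha$ must be tuned on the scale $1/p$, which is finer than the scale $1/\sqrt p$ of the fixed-kernel regime. The number of unlabelled data affects the optimal $\alpha$, but not the optimal accuracy.

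## 6. Concluding Remarks

The failure of the heat kernel on concentric spheres is a property of the whole family (2). As long as a centered quadric passes through the data, the family satisfies a common differential equation, which hides part of the difference between the classes. Such quadrics cease to exist at $n\sim p^2/2$, and this is exactly where the Bayes accuracy is reached.

Two points are not settled here. The bounds that are uniform in the bandwidth concern new points, and for the unlabelled vertices we have treated only the regime of Theorem 5. Also, when $\theta\to\infty$, Theorem 4 locates the transition without giving the accuracy inside it.

## Appendix A. Preliminaries

Throughout, $w\sim\mathcal N(0,I_p)$, and $L$ denotes a constant independent of $p$ that may change from line to line. We write $x_j=\|x_j\|\omega_j$. The directions $\omega_j$ are uniform on the unit sphere and independent of the norms and labels.

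We use two classical inequalities.

- If $P$ is a nonzero polynomial of degree at most $k$, then $\mathbb P\big(|P(w)|\le\eta(\mathbb EP(w)^2)^{1/2}\big)\le Lk\eta^{1/k}$ (Carbery and Wright, 2001).
- If $h$ is $1$-Lipschitz on the unit sphere, then $\mathbb P(|h(\omega)-\mathbb Eh(\omega)|>u)\le2e^{-pu^2/L}$ (see Vershynin, 2018).

**Lemma 8.** *Let $A$ be symmetric with $\|A\|\to0$ and $\|A\|_F^2\to2\Delta^2$, where $\Delta\ge0$. Then $w^{\mathsf T}Aw-\operatorname{tr}A\Rightarrow\mathcal N(0,4\Delta^2)$, and the Bayes accuracy for the two laws $\mathcal N(0,I_p\pm A)$ tends to $\Phi(\Delta)$.*

*Proof.* The first claim is Lyapunov's theorem after diagonalization, or Chebyshev's inequality if $\Delta=0$. Under $\mathcal N(0,I_p\pm A)$, the log-likelihood ratio has the law of
$$\tfrac12\log\det\big((I_p-A)(I_p+A)^{-1}\big)+w^{\mathsf T}A(I_p\mp A)^{-1}w=w^{\mathsf T}Aw-\operatorname{tr}A\pm\|A\|_F^2+o_P(1).$$
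Its limit is $\mathcal N(\pm2\Delta^2,4\Delta^2)$, which gives the second claim. ∎

**Lemma 9.** *Let $A_1,\dots,A_n$ be symmetric $p\times p$ matrices with Gram matrix $\Gamma=\{\langle A_i,A_j\rangle\}$, and let the $\xi_j$ be i.i.d. and centered. Then*
$$\mathbb E\Big\|\sum_j\xi_jA_j\Big\|^4\le3\,\mathbb E\xi_1^4\,\Big\|\sum_jA_j^2\Big\|_F^2\le3p\,\mathbb E\xi_1^4\,\|\Gamma\|_F^2.$$

*Proof.* For the first inequality, expand the trace of the fourth power and use $\operatorname{tr}(A_iA_jA_iA_j)\le\operatorname{tr}(A_i^2A_j^2)$. For the second, Cauchy–Schwarz in the index $u$ gives
$$\sum_{r,s}\Big(\sum_{u,j}[A_j]_{ru}[A_j]_{us}\Big)^2\le p\sum_{r,s,u,v}\Big(\sum_j[A_j]_{ru}[A_j]_{vs}\Big)^2=p\|\Gamma\|_F^2.\qquad∎$$

## Appendix B. Proof of Proposition 1

Let $\zeta=p^{-c}$, $M=C_1-C_0$ and $m_0=z_j^{\mathsf T}Mz_j$, so that $\|M\|\le2\zeta$ and $|m_0|\le4\zeta$. We may assume that $a\neq0$ and that $p$ is large. Constants depend only on $c$.

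We treat three ranges of $b$. The first combines smoothing with anti-concentration, as in Mossel et al. (2010). The second uses a Gaussian random restriction, a device familiar for polynomial threshold functions (Kelley and Meka, 2022). The third is a boundary estimate in the spirit of Nazarov (2003).

### Step 1: Wide kernels, $b^2\le\zeta$

For $t\in[0,1]$, let $C_t=C_0+tM$, with expectation $\mathbb E_t$. Writing $x=C_t^{1/2}w$ and $u_j=C_t^{1/2}z_j$, we have
$$g=\sum_j\tilde a_j\exp\big(bu_j^{\mathsf T}w-b^2\|u_j\|^2/2\big)$$
for some $\tilde a\ne0$. Let $g=\sum_{\ell\ge0}g_\ell$ be its orthogonal decomposition by Hermite degree. Then
$$\mathbb Eg_\ell^2=\frac{b^{2\ell}}{\ell!}\sum_{i,j}\tilde a_i\tilde a_j(u_i^{\mathsf T}u_j)^\ell,\qquad|u_i^{\mathsf T}u_j-1_{\{i=j\}}|\le3\zeta.$$

Fix an integer $k>2/c$, so that $n(3\zeta)^k\to0$. By Gershgorin's theorem, the matrix $\{(u_i^{\mathsf T}u_j)^\ell\}$ has norm at most $2^\ell$ for all $\ell\ge k$. For $\ell=k$, its smallest eigenvalue is at least $1/2$. Hence
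$$\sum_{\ell>k}\ell\,\mathbb Eg_\ell^2\le Lb^{2k+2}\|\tilde a\|^2\le Lb^2\,\mathbb Eg_k^2\le L\zeta\,\mathbb E_tg^2.\tag{5}$$
In particular,
$$\mathbb E_t\|\nabla g\|^2\le\|C_t^{-1}\|\sum_\ell\ell\,\mathbb Eg_\ell^2\le L\,\mathbb E_tg^2.\tag{6}$$

For the functions $\phi$ used below, Gaussian integration by parts and (4) give
$$\frac d{dt}\mathbb E_t\phi(g)=\frac12\mathbb E_t\big[b^2m_0\,g\phi'(g)+\phi''(g)\nabla g^{\mathsf T}M\nabla g\big].\tag{7}$$
Taking $\phi(s)=s^2$ yields $|\frac d{dt}\mathbb E_tg^2|\le L\zeta\,\mathbb E_tg^2$. We can therefore rescale $g$ so that $\mathbb E_tg^2\in[1/2,2]$ for all $t$.

By (5), the polynomial $\sum_{\ell\le k}g_\ell$ has second moment at least $1/4$. Apply the Carbery–Wright inequality to it and Chebyshev's inequality to the remainder. For every $\eta>0$,
$$\mathbb P_{C_t}(|g|\le\eta)\le L(\eta^{1/k}+\zeta/\eta^2).$$

Now choose a smooth $\phi:\mathbb R\to[0,1]$ equal to $1_{\{s>0\}}$ outside $[-\eta,\eta]$, with $|\phi'|\le L/\eta$ and $|\phi''|\le L/\eta^2$. For $\eta\le1$, (6) bounds (7) by $L\zeta/\eta^2$ in absolute value. Thus
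$$|\mathbb P_{C_1}(g>0)-\mathbb P_{C_0}(g>0)|\le L(\eta^{1/k}+\zeta/\eta^2),$$
which tends to zero for $\eta=\zeta^{1/4}$.

### Step 2: Intermediate kernels, $b\le\zeta^{-1/6}$

Let $s=\zeta^{2/3}$, $C_0'=C_0$ and $C_1'=C_0+M/s$. For $i\in\{0,1\}$, the law $\mathbb P_{C_i}$ is that of $x^\circ+\sqrt s\,x'$, where $x^\circ\sim\mathcal N(0,(1-s)C_0)$ and $x'\sim\mathcal N(0,C_i')$ are independent.

Given $x^\circ$, the function $x'\mapsto g(x^\circ+\sqrt s\,x')$ has the form (3), with new coefficients and with parameter $b'=b\sqrt s$. We have $b'^2\le\zeta^{1/4}$ and $\|C_i'-I_p\|\le\zeta+2\zeta^{1/3}\le\zeta^{1/4}$. Moreover $C_1'-C_0'$ is a multiple of $M$. Step 1 therefore applies with $c/4$ in place of $c$. Its bound is uniform in the coefficients, so it can be averaged over $x^\circ$.

### Step 3: Narrow kernels, $b>\zeta^{-1/6}$

Discard the indices with $a_j=0$, and define
$$V_j(w)=z_j^{\mathsf T}w+b^{-1}\log|a_j|,\qquad\Omega_j(\eta)=\{w:V_j(w)-V_i(w)>\eta\text{ for all }i\ne j\}.$$
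The sets $\Omega_j(0)$ partition $\mathbb R^p$ up to a null set. Since $\|z_j\|^2-z_i^{\mathsf T}z_j\ge1/2$ for $i\neq j$, we have $\Omega_j(0)+2\eta z_j\subset\Omega_j(\eta)$. Shifting the Gaussian density gives
$$\sum_j\mathbb P(w\in\Omega_j(\eta))\ge\sum_j\mathbb E\Big[1_{\Omega_j(0)}(w)\,e^{-2\eta z_j^{\mathsf T}w-2\eta^2\|z_j\|^2}\Big]\ge1-2\eta\,\mathbb E\max_j|z_j^{\mathsf T}w|-4\eta^2.$$
The expected maximum is $O(\sqrt{\log p})$, so the right side tends to one for $\eta=\zeta^{1/12}$. Since $\|C_i^{1/2}-I_p\|\le\zeta$, we also have $\max_j|z_j^{\mathsf T}(C_i^{1/2}w-w)|\le\eta/4$ for $i=0,1$, with probability tending to one.

On these events, the same term of (3) exceeds every other in absolute value by a factor at least $e^{b\eta/2}>n$, both at $C_0^{1/2}w$ and at $C_1^{1/2}w$. So $g$ has the same sign at these two points. ∎

## Appendix C. Proof of Proposition 2

### Step 1: The Gram matrix of the directions

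The matrices $Q_j=\omega_j\omega_j^{\mathsf T}-I_p/p$ belong to the space $\mathcal S_0$ of traceless symmetric matrices, which has dimension $(p-1)(p+2)/2$. For large $p$, they are almost surely linearly independent. They satisfy $\|Q_j\|_F^2=1-1/p$ and
$$\mathbb E\langle Q_j,A\rangle^2=\frac{2\|A\|_F^2}{p(p+2)},\qquad A\in\mathcal S_0.\tag{8}$$

Let $G$ be their Gram matrix, and let $\Pi_j$ be the projector of $\mathcal S_0$ onto the orthogonal complement of $\{Q_i\}_{i\ne j}$. The Schur complement formula gives $1/[G^{-1}]_{jj}=\|\Pi_jQ_j\|_F^2$. Given the other directions, this is a $4$-Lipschitz function of $\omega_j$, and by (8) its mean is $1-2n/p^2+O(1/p)$. Concentration on the sphere and a union bound show that, with probability tending to one,
$$\max_j\Big|[G^{-1}]_{jj}-\frac1{1-2n/p^2}\Big|\le L\sqrt{\frac{\log p}p}.\tag{9}$$

For $i\neq j$, define $\Pi_{ij}$ likewise, omitting both indices. The corresponding $2\times2$ block of $G^{-1}$ is the inverse of the Gram matrix of $\Pi_{ij}Q_i$ and $\Pi_{ij}Q_j$. Since $\|\Pi_{ij}Q_j\|_F\ge\|\Pi_jQ_j\|_F$,
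$$|[G^{-1}]_{ij}|=\frac{|\langle Q_i,\Pi_{ij}Q_j\rangle|\,[G^{-1}]_{ii}}{\|\Pi_{ij}Q_j\|_F^2}\le|\langle Q_i,\Pi_{ij}Q_j\rangle|\,[G^{-1}]_{ii}[G^{-1}]_{jj}.$$
By (8), both $\langle Q_i,\Pi_{ij}Q_j\rangle$ and $G_{ij}$ have second moment at most $2/p^2$. With (9), this yields
$$\|G-I_n\|_F^2+\|G^{-1}-I_n\|_F^2=O_P\Big(\frac{n^2}{p^2}+\frac{n\log p}p\Big),\qquad\|G^{-1}\|_F^2=O_P(n).\tag{10}$$

### Step 2: Fitting the norms

Let $\xi_j=m/\|x_j\|^2-1$. These variables are i.i.d. and independent of the directions, and $1+\xi_j$ has the law of $(1-y_j\epsilon)(p-2)/\chi^2_p$. Hence
$$\mathbb E\xi_j=0,\qquad\mathbb E\xi_j^2=(1+\epsilon^2)\frac{p-2}{p-4}-1\sim\epsilon^2+\frac2p,\qquad\mathbb E\xi_j^4=O(\epsilon^4).$$
Define
$$B_j=\sum_i[G^{-1}]_{ij}Q_i,\qquad T=\sum_j\xi_jB_j.$$
Then $\omega_j^{\mathsf T}T\omega_j=\langle T,Q_j\rangle=\xi_j$, which is the required identity $x_j^{\mathsf T}(I_p+T)x_j=m$.

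Given the directions, $\|T\|_F^2=\xi^{\mathsf T}G^{-1}\xi$ has mean $\mathbb E\xi_1^2\operatorname{tr}G^{-1}$ and variance $O(\epsilon^4\|G^{-1}\|_F^2)$. The Frobenius estimate follows from (9) and (10).

For the operator norm, write $T=\sum_j\xi_jQ_j+\sum_j\xi_j(B_j-Q_j)$ and apply Lemma 9 conditionally on the directions. For the first sum, $\mathbb EQ_j^2=p^{-1}(1-1/p)I_p$ gives $\mathbb E\|\sum_jQ_j^2\|_F^2\le n+n^2/p$. For the second, the Gram matrix is $G^{-1}-2I_n+G$, which is controlled by (10). Both fourth powers of norms are $O_P(\epsilon^4(n\log p+n^2/p))$. ∎

## Appendix D. Proof of Theorems 3 and 4

### Step 1: Upper bounds

In Theorem 3, suppose first that $\kappa<1$. With $T$ from Proposition 2, put
$$\lambda=\frac{(1+\theta^2)\kappa}{1-\kappa},\qquad\Delta^2=\frac{\theta^2\lambda}{1+\lambda}=\frac{\theta^2(1+\theta^2)\kappa}{1+\theta^2\kappa},\qquad E=\frac{\epsilon(\lambda I_p-T)}{1+\lambda}.$$
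Proposition 2 gives $\|T\|_F^2/p\to\lambda$ in probability, and therefore
$$\|E\|=O_P(p^{-1/4}),\qquad\|E\|_F^2=2\Delta^2+o_P(1),\qquad\epsilon\operatorname{tr}E\to2\Delta^2.\tag{11}$$
Since $\epsilon I_p-E=\epsilon(I_p+T)/(1+\lambda)$, the quantity $z_j^{\mathsf T}(\epsilon I_p-E)z_j$ does not depend on $j$. Gaussian tail bounds also give
$$\max_{i,j}|z_i^{\mathsf T}z_j-1_{\{i=j\}}|\le\epsilon+O_P\big(\sqrt{\log p/p}\big).$$

With probability tending to one, Proposition 1 thus applies to $C_0=I_p\pm E$ and $C_1=(1\pm\epsilon)I_p$, for each choice of sign. Uniformly in $g$, the accuracy $\mathcal A(g)$ differs by $o(1)$ from the accuracy of $g$ for the classes $\mathcal N(0,I_p\pm E)$. Lemma 8 yields
$$\mathcal A^\star\le\Phi(\Delta)+o_P(1).$$

In Theorem 4(i), we have $n/p^2\to0$, and we take $E=-\epsilon T$. Proposition 2 gives $\|E\|_F^2=O_P(n\epsilon^4)=o_P(1)$ and $\|E\|^4=O_P(\epsilon^4\log p+1/p)$. The same argument shows that $\mathcal A^\star\le1/2+o_P(1)$. Since $a=0$ has accuracy $1/2$, this proves Theorem 4(i) and the case $\kappa=0$ of Theorem 3.

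### Step 2: Attaining the bound

Let $0<\kappa<1$, and write $A(a)=\sum_ja_jx_jx_j^{\mathsf T}$. Suppose that
$$\sum_ja_j=0,\qquad\sum_ja_jx_j=0,\qquad A(a)\ne0.\tag{12}$$
As $\beta\downarrow0$, we then have the pointwise limit
$$2\beta^{-2}\sum_ja_je^{\beta x_j^{\mathsf T}x}-e^{\beta x_1^{\mathsf T}x}\operatorname{tr}A(a)\to x^{\mathsf T}A(a)x-\operatorname{tr}A(a).$$
The left side has the form (3), and the right side vanishes only on a null set. So $\mathcal A^\star$ is at least the accuracy of this quadratic rule.

It suffices to find $a$ satisfying (12) and
$$\|A(a)-(\lambda I_p-T)\|_F=o_P(\sqrt p).\tag{13}$$
Indeed, $\tilde A=\epsilon A(a)/(1+\lambda)$ then satisfies $\|\tilde A-E\|_F=o_P(1)$. By (11) and Lemma 8, $x^{\mathsf T}\tilde Ax-\operatorname{tr}\tilde A$ has conditional limit law $\mathcal N(\pm2\Delta^2,4\Delta^2)$ in class $\pm1$. Its accuracy tends to $\Phi(\Delta)$.

Partition the indices into $J_0,J_1,J_2$, with $1\in J_0$ and $|J_1|=|J_2|=n'=\lceil p^{3/2}\rceil$. From now on, let $G,\xi,T$, and hence $E$, be built from the data in $J_0$ alone. This leaves $\kappa$ and (11) unchanged.

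*The quadratic term.* Let $H$ be obtained from $G^{-1}$ by setting to zero its eigenvalues larger than $\log p$. Put $u=H\xi$ and $T'=\sum_{j\in J_0}u_jQ_j$. Then
$$\|T'\|_F^2=\xi^{\mathsf T}u,\qquad\|T-T'\|_F^2=\xi^{\mathsf T}(G^{-1}-H)\xi,\qquad\operatorname{tr}(G^{-1}-H)\le\frac{\|G^{-1}\|_F^2}{\log p}.$$
Taking expectations over $\xi$ and using (10) gives
$$\|T-T'\|_F^2=o_P(p),\qquad\|u\|^2=O_P(p),\qquad\sum_ju_j=O_P(\sqrt p\log p).$$

Let $s=\sum_ju_j+\|T'\|_F^2=O_P(p)$, and define
$$a_j^\circ=-\frac{u_j}{\|x_j\|^2}\ \ (j\in J_0),\qquad a_j^\circ=\frac s{mn'}\ \ (j\in J_1),\qquad a_j^\circ=0\ \ (j\in J_2).$$
Since $\|x_j\|^{-2}=(1+\xi_j)/m$, we have $\sum_ja_j^\circ=0$. With $\hat C=\frac1{n'}\sum_{j\in J_1}x_jx_j^{\mathsf T}$,
$$A(a^\circ)=\frac{\|T'\|_F^2}pI_p-T'+s\Big(\frac{\hat C}m-\frac{I_p}p\Big).$$
Here $m=p+O(1)$ and $\mathbb E\|\hat C-I_p\|_F^2=O(p^2/n')$, so the last term has Frobenius norm $O_P(p^{1/4})$. Thus $a^\circ$ satisfies (13).

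*The linear term.* Let $v^\circ=\sum_ja_j^\circ x_j$. The coefficients $a_j^\circ$ do not change when any data vector changes sign. Averaging over these signs gives $\|v^\circ\|^2=O_P\big(\sum_j(a_j^\circ)^2\|x_j\|^2\big)=O_P(1)$.

We cancel $v^\circ$ using $J_2$. Since $n'/p\to\infty$, the matrix $S=\sum_{j\in J_2}x_jx_j^{\mathsf T}$ has smallest eigenvalue at least $n'/2$ with probability tending to one. For a vector $v$ independent of the data in $J_2$, define $\pi_j(v)=-x_j^{\mathsf T}S^{-1}v$ for $j\in J_2$, and $\pi_j(v)=0$ otherwise. Then
$$\sum_j\pi_j(v)x_j=-v,\qquad\|\pi(v)\|^2=v^{\mathsf T}S^{-1}v.$$
Each $\pi_j(v)$ is odd in $x_j$ and even in the other data of $J_2$. Averaging over signs again gives
$$\sum_j\pi_j(v)=O_P(p^{-3/4}\|v\|),\qquad\|A(\pi(v))\|_F=O_P(p^{1/4}\|v\|).$$

Let $a'$ be the sum of $\pi(x_1)$ and the first coordinate vector. It satisfies $\sum_ja'_jx_j=0$, $\sum_ja'_j=1+o_P(1)$ and $\|A(a')\|_F=O_P(p)$. Finally, set
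$$a=a^\circ+\pi(v^\circ)-\frac{\sum_j\pi_j(v^\circ)}{\sum_ja_j'}\,a'.$$
Both sums in (12) vanish, and $\|A(a)-A(a^\circ)\|_F=O_P(p^{1/4})$. So (13) holds, and in particular $A(a)\neq0$ with probability tending to one. This proves Theorem 3 for $\kappa<1$.

For $\kappa\ge1$, apply this result to subsamples of size $\lfloor\kappa'p^2/2\rfloor$ and let $\kappa'\uparrow1$. The Bayes accuracy gives the matching upper bound. ∎

### Step 3: Proof of Theorem 4(ii)

By passing to subsequences, we may assume that $\theta$ converges or tends to infinity. The first case is Theorem 3 with $\kappa=\infty$. In the second, take
$$g(x)=\frac1n\sum_jy_j\exp\big(z_j^{\mathsf T}x-\|z_j\|^2/2\big).$$
Condition on the new sample $(x,y)$. Since $\theta\to\infty$, the quantity $t=\|x\|^2/p$ satisfies $t-1=y\epsilon(1+o_P(1))$.

For $z\sim\mathcal N(0,sI_p/p)$, let
$$\gamma(s)=\mathbb E\,e^{z^{\mathsf T}x-\|z\|^2/2}=(1+s/p)^{-p/2}\exp\Big(\frac{st}{2(1+s/p)}\Big).$$
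For $s,t\in[1/2,2]$, we have $\log\gamma(s)=s(t-1)/2+O(1/p)$ and $(\log\gamma)'(s)=(t-1)/2+O(1/p)$. The conditional mean of $g(x)$ is therefore
$$\tfrac12\big(\gamma(1+\epsilon)-\gamma(1-\epsilon)\big)=\tfrac12y\epsilon^2(1+o_P(1)).$$
Its conditional variance is at most $e^{4t}/n=o_P(\epsilon^4)$. Chebyshev's inequality gives $\mathbb E\mathcal A(g)\to1$. ∎

## Appendix E. Proof of Theorem 5

Let $t_i=\|x_i\|^2/p$ and $r_i=\sqrt{p/2}\,(t_i-1)$. Given $y_i$, the variable $r_i$ converges in law to $\mathcal N(y_i\theta,1)$, with convergence of all exponential moments. Since $n\asymp p^2$, we have $\max_i|r_i|\le(\log p)^{2/3}$ with probability tending to one. We work on this event. Expectations in Steps 1 and 2 are over the directions only.

### Step 1: Decomposition of the weight matrix

Multiplying $W$ by a constant does not affect the algorithm. We may therefore write $W_{ij}=q_iq_jK_{ij}$, where $K_{ii}=0$ and
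$$q_i=\exp\Big(-\frac b{\sqrt2}\Big(1-\frac b{\sqrt p}\Big)r_i\Big),\qquad K_{ij}=\exp\Big(\frac{b\,x_i^{\mathsf T}x_j}{\sqrt p}-\frac{b^2}2(t_i+t_j-1)\Big).$$
The moments of a coordinate $[\omega]_1$ of a uniform direction give, uniformly for bounded $s\ge0$,
$$\psi(s)\equiv\mathbb Ee^{\sqrt{ps}\,[\omega]_1}=\sum_{k\ge0}\frac{(s/2)^k}{k!}\prod_{i=0}^{k-1}\frac1{1+2i/p}=e^{s/2}\Big(1-\frac{s^2}{4p}+O(p^{-2})\Big).$$
Hence, for $i\ne j$,
$$\mathbb EK_{ij}=\psi(b^2t_it_j)\,e^{-b^2(t_i+t_j-1)/2}=1-\frac{b^4}{4p}+\frac{b^2r_ir_j}p+O(p^{-4/3}).\tag{14}$$

Put $N=K-\mathbb EK$. Each $N_{ij}$ is centered given either one of its two directions, so the entries attached to distinct unordered pairs are uncorrelated. The formula for $\psi$ shows that every fixed moment of $N_{ij}$ is bounded, and that $\mathbb EN_{ij}^2=e^{b^2}-1+o(1)$ for $i\ne j$.

For distinct $i,j,k$, integrating $K_{ij}K_{jk}$ over $\omega_j$ gives $\psi(b^2t_j\|x_i+x_k\|^2/p)\,e^{-b^2(t_i+t_k+2t_j-2)/2}$. Therefore
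$$|\mathbb E[N_{ij}N_{jk}\mid\omega_i,\omega_k]|\le L\big(|\omega_i^{\mathsf T}\omega_k|+p^{-1/2}\log p\big).$$
Separating the terms with four distinct indices, we get $\mathbb E\operatorname{tr}N^4\le L(n^3+n^4\log^2p/p)$. With (14), this gives
$$K=1_n1_n^{\mathsf T}+R,\qquad\|R\|=O_P(np^{-1/5}).\tag{15}$$

Let $Z=\sum_jq_j$. Both $Z/n$ and $\|q\|^2/n$ converge in probability to positive constants, and $\max_iq_i\le p^{o(1)}$. Given $\omega_i$, the variable $[Nq]_i$ is a sum of independent centered terms. By the Marcinkiewicz–Zygmund inequality, $\mathbb E|[Nq]_i|^k\le L\|q\|^k$ for each fixed $k\ge2$. A union bound with large $k$, together with (14), gives
$$[Kq]_i=Z(1+\delta_i),\qquad d_i=Zq_i(1+\delta_i),\qquad\max_i|\delta_i|=O_P(p^{-9/10}).\tag{16}$$

### Step 2: Expansion of the scores

Let $\tilde y_j=y_j/(2n_{[l]y_j})$ for labelled $j$, and $\tilde y_j=0$ otherwise. Then $\sum_j\tilde y_j=0$ and $\sum_j|\tilde y_j|=1$. In probability, $n_{[l]}\|\tilde y\|^2\to1$ and $\sum_j\tilde y_jr_j\to\theta$. Define
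$$\varphi_j=\frac{q_j}{2n}\Big(\frac{d_j}Z\Big)^\alpha(\hat F_{j+}-\hat F_{j-}),\qquad v=K\varphi,\qquad\mu=1_n^{\mathsf T}\varphi.$$
The label constraints and (1) become
$$\varphi_j=\tilde y_jq_j^{1+\alpha}(1+\delta_j)^\alpha\quad(j\le n_{[l]}),\qquad\varphi_i=\frac{q_iv_i}{Z(1+\delta_i)}\quad(i>n_{[l]}).\tag{17}$$
In particular, an unlabelled point $x_i$ is classified by the sign of $v_i$.

Write $|u|_n=\|u\|/\sqrt n$. Since $R\tilde y=K\tilde y$, we have $v=\mu1_n+K\tilde y+R(\varphi-\tilde y)$. By (15)–(17),
$$|R(\varphi-\tilde y)|_n=O_P(p^{-11/10})+o_P(1)\,|v|_n.$$
By (14), $K\tilde y$ differs from $\frac{b^2\theta}pr+N\tilde y$ by $o_P(1/p)$ in this norm. Also $|r|_n=O_P(1)$ and $|N\tilde y|_n=O_P(1/p)$. Absorbing the term $o_P(1)|v|_n$, we obtain
$$v=\mu1_n+\frac{b^2\theta}pr+N\tilde y+\rho,\qquad|\rho|_n=o_P(1)\,(1/p+|\mu|).\tag{18}$$

It remains to find $\mu$. In the identity $q^{\mathsf T}v=(Kq)^{\mathsf T}\varphi$, the unlabelled terms cancel by (17). What is left is
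$$\sum_{i\le n_{[l]}}q_iv_i=Z\sum_j\tilde y_j\big(q_j(1+\delta_j)\big)^{\nu/p}=-\frac Zp\Big(\frac{\nu b\theta}{\sqrt2}+o_P(1)\Big).\tag{19}$$
The limiting moment generating function of $r_i$ is $s\mapsto e^{s^2/2}\cosh(\theta s)$. The law of large numbers thus gives, in probability,
$$\frac1Z\sum_{i\le n_{[l]}}q_i\to c_{[l]},\qquad\frac{\sum_{i\le n_{[l]}}q_ir_i}{\sum_{i\le n_{[l]}}q_i}\to-\frac b{\sqrt2}-\theta\tanh\frac{b\theta}{\sqrt2}=-\frac{\nu_b}{\sqrt2\,b\,c_{[l]}}.$$
Because the entries of $N$ are uncorrelated, $\sum_{i\le n_{[l]}}q_i[N\tilde y]_i=O_P(\|q\|\,\|\tilde y\|)=O_P(1)$. Insert (18) into (19) and bound the contribution of $\rho$ by Cauchy–Schwarz. This yields, in probability,
$$p\mu\to-b^2\theta r_0,\qquad r_0\equiv\frac{\nu-\nu_b}{\sqrt2\,b\,c_{[l]}}.$$

### Step 3: Central limit theorem

We now have $|p\rho|_n=o_P(1)$. The unlabelled coordinates of $\rho$ are exchangeable and form a positive fraction of all coordinates. Hence $p\rho_i=o_P(1)$ for any given $i>n_{[l]}$.

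Conditionally on the norms, the labels and $\omega_i$, the variable $p[N\tilde y]_i$ is a sum of independent centered terms. Their total variance tends to $2(e^{b^2}-1)/\kappa_{[l]}$, and the sum of their third absolute moments is $O_P(p^3/n^2)=o_P(1)$. By Lyapunov's theorem, $p[N\tilde y]_i$ is asymptotically Gaussian and independent of $(r_i,y_i)$. Given $y_i=\pm1$, (18) therefore yields
$$\frac{p\,v_i}{b^2\theta}\Rightarrow\mathcal N\Big(\pm\theta-r_0,\ 1+\frac1{\lambda_b}\Big),$$
and the theorem follows. ∎
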